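# Which Diagrams of Causal Abstractions Can Be Glued?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two abstractions of one finite, ordered Causal Bayesian Network (CBN) can always be merged canonically. Englberger and Dhami proved this by constructing pushouts, and asked which other shapes of limits and colimits exist. We determine exactly how far their theorem extends. Every diagram of abstractions of a nonempty shape has a colimit if and only if the shape is connected and its fundamental group has no nontrivial finite quotient. For the other connected shapes, the smallest counterexample has exactly $m^2$ joint states per model, where $m$ is the least index of a proper subgroup. Consequently, it is undecidable whether a finite three-level hierarchy always admits a canonical merge, and the smallest counterexample has no computable size bound. For binary variables and finite shapes, the criterion becomes a polynomial-time test. We also show that deciding whether a pushout contains an edge is PSPACE-hard, even with input tables of constant size. Finally, for limits of abstractions and for limits and colimits of submodels, only degenerate nonempty finite shapes always work.

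## 1 INTRODUCTION

Causal abstractions relate descriptions of a system at different levels of detail. Englberger and Dhami [2026] organize ordered CBNs and their abstractions into a category $\mathbf{CM}_{\mathrm{abs}}$. Their one unconditional merging result, Theorem 3 of that paper, says that every span $M_1 \twoheadleftarrow M_0 \twoheadrightarrow M_2$ has a pushout. A field of research usually holds more than three models, related in a more complicated pattern. *Which patterns guarantee a canonical merge?*

As a motivating example, a subject is shown one of two equally likely stimuli, $A$, and gives a report, $B$, that is correct with probability $2/3$. Two laboratories each hold this model. Two reviews also hold it, and each review translates the labels of both laboratories into its own. Three of the four translations keep the labels, while the fourth exchanges the two stimuli in both variables. Every translation is an exact abstraction. A merged model can retain the fact that the report was correct, or it can keep stimulus and report as separate variables. It cannot do both, so no merge is canonical.

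The obstruction is a loop in the pattern of translations. We study three questions that it raises:

1. When does a given diagram of abstractions have a canonical merge, that is, a colimit?
2. For which shapes does every diagram have one, and how large must a counterexample be for the other shapes?
3. How hard is it to find the merge when it exists?

The second question is posed in the conclusion of Englberger and Dhami [2026], together with its analogues for limits and for their category $\mathbf{CM}_{\mathrm{sub}}$ of submodels. Algorithms are also left open there.

We keep their definitions, with finite domains throughout. Theorem 1 answers the first question for connected diagrams. Our main result, Theorem 2, answers the second in terms of the finite quotients of the fundamental group of the shape. It covers shapes whose colimits do not follow from the existence of pushouts. The resulting boundary is undecidable (Theorem 3), but becomes tractable when all variables are binary (Theorem 4). Theorem 5 gives PSPACE lower bounds for the first and third questions. Theorem 6 settles the three analogous shape questions for nonempty finite shapes.

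## 2 RELATED WORK

The abstractions used here descend from Rubenstein et al. [2017], Beckers and Halpern [2019], and Rischel and Weichwald [2021]. The closest work is Englberger and Dhami [2026]. Our candidate colimit is their blockwise quotient, extended from spans to connected diagrams. We also borrow their co-singleton criterion and their device of changing one block of a state at a time. D'Acunto et al. [2025] study networks of linear abstractions and impose a flatness condition on cycles to obtain network-wide agreement. The idea that cycles of abstractions cause obstructions is thus present there, although that work concerns global sections and diffusion. Li [2024] proves a different undecidability result on combining models, about the conditional independencies implied by two Bayesian network structures.

Paré [1990] showed that simple connectivity governs which limits can be constructed from pullbacks. Dually, this general theory extends the pushout theorem to finite simply connected shapes. We show that the true boundary for causal abstractions lies strictly beyond these shapes. Theorem 1 asks that a particular colimit commute with a product. Shapes for which this holds for all diagrams of sets are called sifted [Adámek and Rosický, 2001]. We need it only for finite sets and surjections, which leads to a different condition.

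The group theory behind our undecidability result is due to Bridson and Wilton [2015]. The binary case uses the idea of bound sets from Ashenhurst [1959]. Our hardness proof builds on the classical simulation of machines by symmetric rewriting of adjacent letters, as presented by Wrochna [2018]. That simulation concerns two designated words. We need to control the classes of all words, and add a reset and an absorbing letter for this purpose.

## 3 BACKGROUND

### 3.1 CATEGORY-THEORETIC BACKGROUND

A *shape* is a nonempty small category $J$, and a *$J$-diagram* is a functor $D$ on $J$. A *cocone* consists of morphisms $c_j : D(j) \to X$ with $c_k \circ D(f) = c_j$ for all $f : j \to k$. A *colimit* is a cocone through which every cocone factors uniquely. Cones and limits are dual. A poset is a shape with one arrow $j \to k$ whenever $j \le k$. It has *at most $r$ levels* if each chain has at most $r$ elements.

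A shape is *connected* if any two objects are joined by a zigzag of arrows. Its *fundamental group* $\pi_1(J)$ is then the automorphism group of an object after all arrows have been formally inverted. For a poset, this is the fundamental group of the simplicial complex of its chains.

The colimit of a diagram $F$ of sets is $\bigsqcup_j F(j)$ modulo the identifications $x \sim F(f)(x)$. We write $[x]$ for the class of $x$. If all $F(f)$ are surjective, an element can be *transported* along any zigzag, by taking images along forward arrows and choosing preimages along backward ones. For connected $J$, every map $F(j) \to \operatorname{colim} F$ is then surjective.

**Fact 1** [Quillen, 1973, §1]**.** *Let $J$ be connected. Diagrams of sets and bijections on $J$ are equivalent to sets with an action of $\pi_1(J)$. The colimit of such a diagram is the set of orbits.*

**Fact 2** [Bridson and Wilton, 2015, Theorem A]**.** *No algorithm decides whether a finitely presented group has a proper subgroup of finite index.*

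**Definition 1.** *For connected $J$, let $m(J)$ be the least finite index of a proper subgroup of $\pi_1(J)$. Set $m(J) = \infty$ if there is no such subgroup.*

Thus $m(J) = \infty$ exactly when $\pi_1(J)$ has no nontrivial finite quotient. Every finite set with a nontrivial action has at least $m(J)$ elements. If $m(J) < \infty$, there is a transitive action on exactly $m(J)$ elements.

### 3.2 CAUSAL BAYESIAN NETWORKS

An *ordered CBN* $M$ has a finite, nonempty, totally ordered node set $V_M$. Each node $v$ has a finite nonempty domain $\mathrm{dom}(v)$ and a mechanism $p^M(v \mid x_{<v})$. Its graph is minimal: there is an edge $u \to v$ exactly when this mechanism depends on the coordinate $u$. Interventions act by truncated factorization. We write $\mathrm{dom}(S) = \prod_{v \in S} \mathrm{dom}(v)$, and call the elements of $\mathrm{dom}(V_M)$ *joint states*.

**Definition 2** [Englberger and Dhami, 2026]**.** *A morphism $(\eta,\tau) : M \to N$ of $\mathbf{CM}_{\mathrm{abs}}$ consists of a monotone surjection $\eta : V_M \to V_N$ and surjections $\tau_w : \mathrm{dom}(\eta^{-1}(w)) \to \mathrm{dom}(w)$ with product $\tau$, such that*

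$$\tau_*\, p^M_{\mathrm{do}(\eta^{-1}(S) = a)} = p^N_{\mathrm{do}(S = \tau_S(a))}$$

*for all $S \subseteq V_N$ and all $a$. Every edge of $N$ must be the image of an edge of $M$.*

The category $\mathbf{CM}_{\mathrm{sub}}$ is needed only in Section 5.5. Its objects carry no order. Its morphisms have injective node and domain maps, preserve edges, and commute with interventions after marginalization to the image. They also *respect causal sufficiency*: every confounder of two nodes in the image is the image of a confounder of their preimages. Here a confounder of two nodes is a third node with directed paths to both that share only their starting point.

## 4 COLIMITS OF CAUSAL ABSTRACTIONS

Fix a connected shape $J$ and a diagram $(M_j)_{j \in J}$ in $\mathbf{CM}_{\mathrm{abs}}$, with node sets $V_j$. Let $U = \operatorname{colim}_j V_j$, with quotient maps $q_j : V_j \to U$. We call the elements of $U$ *blocks*.

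**Proposition 4.1.** *There is a total order on $U$ for which every $q_j$ is monotone.*

*Proof.* See Section 7.1. $\square$

Each block $u$ gives a diagram of finite sets and surjections, and the joint states form their product:

$$F_u(j) = \mathrm{dom}\big(q_j^{-1}(u)\big), \qquad F(j) = \mathrm{dom}(V_j) = \prod_{u \in U} F_u(j).$$

Let $C_u = \operatorname{colim} F_u$, with quotient maps $\lambda_{j,u}$, and put $\lambda_j = \prod_u \lambda_{j,u}$. These maps induce a surjection

$$\kappa : \operatorname{colim} F \longrightarrow \prod_{u \in U} C_u .$$

**Theorem 1** (Existence of a colimit)**.** *A connected diagram in $\mathbf{CM}_{\mathrm{abs}}$ has a colimit if and only if $\kappa$ is injective. The colimit then has nodes $U$, domains $C_u$, and legs $(q_j, \lambda_j)$.*

*Proof.* See Section 7.1. $\square$

In words, every feature of the joint state on which all models agree must be recoverable from features of single blocks on which they agree. The mechanisms play no role in this condition.

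**Example 1** (Counter-Example: Two Laboratories and Two Reviews). The shape in the introduction is the poset with $j_1, j_2 < k_1, k_2$. The blocks are $A$ and $B$. Going around the loop exchanges the values of each, so $C_A$ and $C_B$ are points. However, $\operatorname{colim} F$ has the two elements $\{00, 11\}$ and $\{01, 10\}$. Hence there is no colimit.

## 5 SHAPES THAT CAN ALWAYS BE GLUED

### 5.1 THE EXACT BOUNDARY

**Theorem 2** (Colimit shapes)**.** *Let $J$ be a nonempty small category. Every $J$-diagram in $\mathbf{CM}_{\mathrm{abs}}$ has a colimit if and only if $J$ is connected and $\pi_1(J)$ has no nontrivial finite quotient. More precisely, for connected $J$ and $m = m(J)$:*

1. *Every $J$-diagram in which some model has fewer than $m^2$ joint states has a colimit.*
2. *If $m < \infty$, there is a $J$-diagram without a colimit in which each model has graph $A \to B$, positive mechanisms, and $m$ values per variable.*

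*Proof.* See Section 7.2. $\square$

A span has trivial fundamental group, so the pushout theorem is a special case. Example 1 has $\pi_1(J) = \mathbb{Z}$ and $m = 2$.

**Example 2** (Gluing That Does Not Follow from Pushouts). The group

$$H = \langle a,b,c,d \mid a^{-1}ba = b^2,\ b^{-1}cb = c^2,\ c^{-1}dc = d^2,\ d^{-1}ad = a^2 \rangle$$

is infinite and has no nontrivial finite quotient [Higman, 1951]. Let $J$ be the face poset of a triangulation of its presentation complex. Then $J$ is finite and $\pi_1(J) = H$, so every $J$-diagram of abstractions has a colimit.

This is not a formal consequence of having pushouts. Viewed as a one-object category, $H$ has all pushouts. Yet a functor $J \to H$ inducing an isomorphism of fundamental groups has no cocone, since a cocone would make it isomorphic to a constant functor.

One might suspect that Example 1 depends on symmetric models or on a poor choice of translations. Neither is needed.

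**Proposition 5.1** (Rigid counterexamples)**.** *Let $J$ be a finite connected poset with $m(J) < \infty$. There is a $J$-diagram of two-node models with positive mechanisms that has no colimit and contains every morphism of $\mathbf{CM}_{\mathrm{abs}}$ between its models. In particular, these models have no nontrivial automorphisms.*

*Proof.* See Section 7.2. $\square$

### 5.2 UNDECIDABILITY AND THE SIZE OF COUNTEREXAMPLES

Call a shape *gluable* if all its diagrams in $\mathbf{CM}_{\mathrm{abs}}$ have colimits.

**Theorem 3** (Two levels versus three)**.** *Consider finite connected posets.*

1. *A poset with at most two levels is gluable if and only if its Hasse diagram is a tree.*
2. *For posets with at most three levels, gluability is undecidable. The gluable ones are not even recursively enumerable.*
3. *For every computable $b : \mathbb{N} \to \mathbb{N}$, there is a non-gluable poset $J$ with at most three levels such that every model in every $J$-diagram without a colimit has more than $b(|J|)$ joint states.*

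*Proof.* See Section 7.3. $\square$

Thus no effectively generated list of checkable sufficient conditions on the shape captures all extensions of the pushout theorem.

### 5.3 MODELS WITH BINARY VARIABLES

Models with binary variables can have arbitrarily many joint states, so Theorem 2 does not determine their behavior. Only subgroups of index two turn out to matter.

**Theorem 4** (Binary diagrams)**.** *Let $J$ be connected. The following are equivalent:*

1. *Every $J$-diagram in which all variables of all models have at most two values has a colimit in $\mathbf{CM}_{\mathrm{abs}}$.*
2. *The group $\pi_1(J)$ has no subgroup of index two.*

*For finite $J$, given by its composition table, this can be tested in polynomial time.*

*Proof.* See Section 7.4. $\square$

### 5.4 THE COST OF GLUING

Let models be given by their graphs and rational probability tables, and morphisms by their node maps and the tables of the maps $\tau_w$. If a poset has a greatest element, the model placed there is the colimit. For every other finite connected poset, computing colimits is hard even when the answer is very small.

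**Theorem 5** (Complexity)**.** *Fix a finite connected poset $J$ without a greatest element. There is a constant $d$ such that the following hold for $J$-diagrams with positive mechanisms, at most one edge per model, at most $d$ values per variable, and at most two nodes per fiber.*

1. *It is PSPACE-hard to decide whether the colimit has an edge. This holds even if the colimit is promised to exist and to have two nodes with at most two values each.*
2. *If $m(J) < \infty$, it is PSPACE-complete to decide whether the colimit exists.*

*Proof.* See Section 7.5. $\square$

Part 1 applies to spans. Remark 7.8 of Englberger and Dhami [2026] observes that their pushout has few nodes and edges, while computing it involves sums over fibers. Unless $\mathrm{P} = \mathrm{PSPACE}$, no method computes it in time polynomial in the combined size of input and output.

### 5.5 LIMITS AND SUBMODELS

Let $J_{\mathrm{epi}}$ be the quotient of $J$ by the least congruence for which $gf \sim hf$ implies $g \sim h$. Define $J_{\mathrm{mono}}$ in the same way, with $fg \sim fh$ as the premise. For a poset, both quotients are $J$ itself.

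**Theorem 6** (The remaining three cases)**.** *Let $J$ be a nonempty finite category.*

1. *$\mathbf{CM}_{\mathrm{abs}}$ has all $J$-limits if and only if $J_{\mathrm{epi}}$ has an initial object.*
2. *$\mathbf{CM}_{\mathrm{sub}}$ has all $J$-colimits if and only if $J_{\mathrm{mono}}$ has a terminal object.*
3. *$\mathbf{CM}_{\mathrm{sub}}$ has all $J$-limits if and only if $J_{\mathrm{mono}}$ has an initial object.*

*In each case the limit or colimit is the model placed at that object.*

*Proof.* See Section 7.6. $\square$

The counterexamples for parts 2 and 3 use values of probability zero, which $\mathbf{CM}_{\mathrm{sub}}$ permits.

## 6 CONCLUSION AND FUTURE WORK

The pushout theorem for causal abstractions extends exactly to the connected shapes whose fundamental group has no nontrivial finite quotient. This class is larger than the simply connected shapes, and membership in it is undecidable. Among nonempty finite shapes, the other three kinds of merging are unconditional only when the answer is already in the diagram.

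We have not classified the shapes that work when every variable has at most $d$ values, for a fixed $d \ge 3$ and an unbounded number of nodes. Theorem 4 handles $d = 2$, and it is open whether some fixed $d$ already gives undecidability. Theorem 6 concerns shapes, and does not characterize the individual diagrams that have a limit or colimit in those three cases.

## References

Jiří Adámek and Jiří Rosický. On sifted colimits and generalized varieties. *Theory and Applications of Categories*, 8:33–53, 2001.

Robert L. Ashenhurst. The decomposition of switching functions. In *Proceedings of an International Symposium on the Theory of Switching*, pages 74–116. Harvard University Press, 1959.

Sander Beckers and Joseph Y. Halpern. Abstracting causal models. In *AAAI*, pages 2678–2685, 2019.

Martin R. Bridson and Henry Wilton. The triviality problem for profinite completions. *Inventiones Mathematicae*, 202:839–874, 2015.

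Gabriele D'Acunto, Paolo Di Lorenzo, and Sergio Barbarossa. Networks of causal abstractions: A sheaf-theoretic framework. arXiv:2509.25236, 2025.

Markus Englberger and Devendra Singh Dhami. Canonically gluing causal models along shared substructures. In *UAI*, PMLR 337, pages 1474–1497, 2026.

Graham Higman. A finitely generated infinite simple group. *Journal of the London Mathematical Society*, 26:61–64, 1951.

Cheuk Ting Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.

Robert Paré. Simply connected limits. *Canadian Journal of Mathematics*, 42(4):731–746, 1990.

Daniel Quillen. Higher algebraic K-theory: I. In *Lecture Notes in Mathematics* 341, pages 85–147. Springer, 1973.

Eigil F. Rischel and Sebastian Weichwald. Compositional abstraction error and a category of causal models. In *UAI*, PMLR 161, pages 1013–1023, 2021.

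Paul K. Rubenstein, Sebastian Weichwald, Stephan Bongers, Joris M. Mooij, Dominik Janzing, Moritz Grosse-Wentrup, and Bernhard Schölkopf. Causal consistency of structural equation models. In *UAI*, 2017.

Marcin Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences*, 93:1–10, 2018.

## 7 APPENDIX

### 7.1 PROOFS FOR SECTION 4

For an interval $I \subseteq V_M$ and a joint state $x$, let the *response* $R^M_I(x)$ be the law of $I$ when all other nodes are set to their values in $x$. It is the product of the mechanisms in $I$, and depends only on the coordinates of $x$ before $I$. The next lemma is a form of Lemma 7.10 of Englberger and Dhami [2026].

**Lemma 7.1.** *Let $\eta : V_M \to V_N$ be a monotone surjection, and let the $\tau_w$ be surjections as in Definition 2. If $(\eta,\tau)$ is a morphism, then*

$$(\tau_I)_*\, R^M_{\eta^{-1}(I)}(x) = R^N_I(\tau(x)) \tag{7.1}$$

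*for all intervals $I$ and all $x$. Conversely, if (7.1) holds for all singletons $I$, then $(\eta,\tau)$ is a morphism.*

*Proof.* For the first claim, intervene on the complement of $I$. For the converse, intervene on any union of fibers and sample the remaining fibers in order. Given all earlier values, the image of the fiber over $w$ follows the mechanism of $N$ at the image of those values. The image process therefore has the required truncated factorization.

If $w' \to w$ is an edge of $N$, the right side of (7.1) for $I = \{w\}$ depends on $w'$. By surjectivity, the left side depends on the fiber over $w'$. Some edge of $M$ therefore runs from that fiber to the fiber over $w$. $\square$

**Proof of Proposition 4.1.** Write $u \preceq u'$ if some $V_j$ contains nodes $x \le y$ of classes $u$ and $u'$, respectively. We claim that then, in every $V_k$, every node $z$ of class $u$ lies weakly below a node of class $u'$.

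Transport $x$ to $z$ along a zigzag, and transport $y$ with it, keeping it weakly above. Forward arrows preserve the inequality. At a backward arrow, choose equal preimages if the two nodes are equal. Otherwise, monotonicity orders any preimages correctly. This proves the claim.

The claim gives transitivity. If $u \preceq u' \preceq u$, it shows that the largest nodes of classes $u$ and $u'$ in $V_k$ coincide, so $u = u'$. Totality holds because $q_k$ is onto, and each $q_j$ is monotone by definition. $\square$

**Proof of Theorem 1.**

**Step 1: Necessity.** We use two cocones. The model $X_0$ has nodes $U$ and one-point domains, and receives the node maps $q_j$. The model $X_1$ has a single node with domain $\operatorname{colim} F$, and receives the maps $x \mapsto [x]$. Its law is the image of the observational law of $M_j$. This image is the same at both ends of every arrow, hence for all $j$. Both are cocones by Lemma 7.1.

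Suppose $(\alpha_j, \beta_j) : M_j \to L$ is a colimit. Then $\alpha_j = \alpha q_j$ for a surjection $\alpha : U \to V_L$. The mediating morphism to $X_0$ provides a left inverse of $\alpha$, so $\alpha$ is bijective. The components of $\beta_j$ are thus indexed by blocks. Those at $u$ form a cocone on $F_u$, so $\beta_j$ factors through $\lambda_j$.

The mediating morphism to $X_1$ shows that $x \mapsto [x]$ factors through $\beta_j$. Hence $\lambda_j(x) = \lambda_j(y)$ implies $[x] = [y]$. Since $F(j) \to \operatorname{colim} F$ is onto, $\kappa$ is injective.

**Step 2: Construction.** Suppose $\kappa$ is bijective. Define

$$r_{j,u}(x) = (\lambda_{j,u})_*\, R^{M_j}_{q_j^{-1}(u)}(x).$$

For $f : j \to k$, equation (7.1) gives $r_{j,u} = r_{k,u} \circ F(f)$. These maps therefore descend to a map $r_u$ on $\operatorname{colim} F \cong \prod_{u'} C_{u'}$.

Two tuples that agree before $u$ have $\lambda_j$-preimages that agree on the blocks before $u$. So $r_u$ depends only on earlier coordinates. Let $P$ be the ordered CBN with nodes $U$, domains $C_u$, and mechanisms $r_u$. By Lemma 7.1, the maps $(q_j,\lambda_j)$ are morphisms, and they form a cocone.

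**Step 3: Universal property.** Let $(\alpha_j,\beta_j) : M_j \to X$ be a cocone. The colimits of sets give unique maps $\alpha, \beta$ with $\alpha_j = \alpha q_j$ and $\beta_j = \beta\lambda_j$. The map $\alpha$ is surjective and monotone because $\alpha_j$ and $q_j$ are.

For $w \in V_X$, put $I = \alpha^{-1}(w)$. Tuples that agree on $I$ have preimages that agree on $\alpha_j^{-1}(w)$. Hence the $w$-coordinate of $\beta$ is a function $\beta_w$ of the coordinates in $I$, and it is onto. For $c = \lambda_j(x)$, two applications of (7.1) give

$$(\beta_w)_* R^P_I(c) = (\beta_{j,w})_* R^{M_j}_{\alpha_j^{-1}(w)}(x) = R^X_{\{w\}}(\beta(c)).$$

By Lemma 7.1, $(\alpha,\beta)$ is a morphism. $\square$

### 7.2 PROOFS FOR SECTION 5.1

Keep the notation of Section 4 and fix a block $u$. For $x, y \in F_u(j)$, define

$$x \approx y \iff [x,z] = [y,z] \text{ in } \operatorname{colim} F \text{ for all } z \in \prod_{u' \ne u} F_{u'}(j).$$

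Let $f : j \to k$, and abbreviate its action on values by $f$. We have $[x,z] = [fx,fz]$, and $z \mapsto fz$ is onto. Therefore

$$x \approx y \iff fx \approx fy .$$

So $\bar F_u(j) = F_u(j)/{\approx}$ is a diagram of finite sets and *bijections*. Call $u$ *twisted* if the corresponding action of $\pi_1(J)$ is nontrivial.

**Lemma 7.2.** *A connected diagram with at most one twisted block has a colimit.*

*Proof.* If $u$ is not twisted, then $\bar F_u(j) \to \operatorname{colim} \bar F_u$ is bijective by Fact 1. Elements with the same image in $C_u$ have the same image in $\operatorname{colim} \bar F_u$. Hence

$$\lambda_{j,u}(x) = \lambda_{j,u}(y) \implies x \approx y. \tag{7.2}$$

Choose a block $u_0$ such that no other block is twisted. Let $x, y \in F(j)$ satisfy $\lambda_j(x) = \lambda_j(y)$. Transport $x_{u_0}$ to $y_{u_0}$ along a zigzag, and transport the other coordinates along the same zigzag with arbitrary choices. The result $x' \in F(j)$ satisfies $[x'] = [x]$ and $x'_{u_0} = y_{u_0}$. It also satisfies $\lambda_j(x') = \lambda_j(y)$.

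By (7.2), we can replace the remaining coordinates of $x'$ by those of $y$, one at a time, without changing its class. Thus $[x] = [y]$, and Theorem 1 applies. $\square$

**Proof of Theorem 2.**

**Step 1: The lower bound.** A connected diagram without a colimit has two twisted blocks by Lemma 7.2. Each twisted block satisfies $|F_u(j)| \ge |\bar F_u(j)| \ge m$ for every $j$. Every model therefore has at least $m^2$ joint states. If $m = \infty$, no such diagram exists.

**Step 2: The matching example.** Let $m < \infty$. By Fact 1, there is a diagram $\Omega$ of $m$-element sets and bijections whose colimit is a point. Let $M_j$ have nodes $A < B$, both with domain $\Omega(j)$. Let $A$ be uniform, and set

$$p(B = b \mid A = a) = \frac{1 + \mathbb{I}[a = b]}{m+1}. \tag{7.3}$$

An arrow $f$ acts by $\Omega(f)$ on both variables, which preserves the mechanisms. Both $C_A$ and $C_B$ are points. The indicator of $a = b$ is nonconstant and is preserved by all arrows, so $\operatorname{colim} F$ is not a point. By Theorem 1 there is no colimit.

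**Step 3: Disconnected shapes.** Take the constant diagram at a fair coin. One cocone to the coin uses the identity everywhere. Another uses the identity on one component of $J$ and the flip elsewhere. Suppose a colimit exists. The two mediating morphisms agree after composition with a leg from the first component. That leg is surjective on nodes and values, so they are equal. The two cocones would then be equal, a contradiction. $\square$

**Proof of Proposition 5.1.**

**Step 1: Construction.** Take $\Omega$ as above, with bijections $\rho_{jk}$ for $j \le k$. Write ${\uparrow} j = \{k : k \ge j\}$. Introduce parameters $\theta_{k,\omega} \in (0,1)$ for $k \in J$ and $\omega \in \Omega(k)$.

The two nodes of $N_j$ take values $(a,s)$ and $(b,t)$ in $\Omega(j) \times \{0,1\}^{\uparrow j}$. Generate $a$ and $b$ as in (7.3). Given $a$, the bits $s_k$ are independent with means $\theta_{k,\rho_{jk}a}$. Generate $t$ from $b$ in the same way. For $j \le l$, the map $N_j \to N_l$ applies $\rho_{jl}$ and discards the bits outside ${\uparrow} l$. By Lemma 7.1 this defines a diagram.

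**Step 2: There is no colimit.** Fix $k$, and consider the following statement about $j$: values of the first node that agree except possibly in bit $k$ have the same class in $C_A$. Taking images and preimages shows that it holds at one end of an arrow exactly when it holds at the other. It holds trivially if $j \not\le k$. Such a $j$ exists, since a poset with a greatest element has trivial fundamental group. By connectivity, the statement holds everywhere.

The class of $(a,s)$ thus depends only on $a$, so $C_A$ is a point. The same holds for $C_B$. The indicator of $a = b$ is still preserved, so $\kappa$ is not injective.

**Step 3: There are no other morphisms.** Any morphism $N_j \to N_l$ fixes the two nodes and preserves their marginals. Both marginals of $N_j$ equal

$$\mu_j(a,s) = \frac1m \prod_{k \ge j} \theta_{k,\rho_{jk}a}^{\,s_k}\,(1 - \theta_{k,\rho_{jk}a})^{1 - s_k}.$$

The preimage $S$ of a value $(a',s')$ under either component therefore satisfies

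$$\sum_{(a,s) \in S} \mu_j(a,s) = \mu_l(a',s'). \tag{7.4}$$

There are finitely many equations of this form. Choose $\theta$ to satisfy only those that are polynomial identities.

The right side of (7.4) involves $\theta_{l,a'}$, so $j \le l$. Put $a_0 = \rho_{jl}^{-1}(a')$. Different values of $a$ use disjoint sets of parameters. We may thus substitute an arbitrary bit vector $s^a$ for the parameters of each $a$, obtaining

$$\sum_a \mathbb{I}[(a,s^a) \in S] = \mathbb{I}\big[s^{a_0}|_{\uparrow l} = s'\big].$$

Choosing $s^{a_0}$ to make the right side zero shows that $S$ has no element with $a \ne a_0$. The identity then gives $S = \{(a_0,s) : s|_{\uparrow l} = s'\}$. So the morphism is the one from Step 1. $\square$

### 7.3 PROOF OF THEOREM 3

With at most two levels, the complex of chains is the Hasse diagram. Its fundamental group is trivial for a tree. Otherwise it is a nontrivial free group, which maps onto $\mathbb{Z}/2$. Part 1 follows from Theorem 2.

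From a finite presentation of a group $G$, compute a finite triangulation of its presentation complex, and let $J$ be the poset of nonempty faces. It is connected and has at most three levels. Its complex of chains is the barycentric subdivision, so $\pi_1(J) \cong G$. By Theorem 2 and Fact 2, gluability is undecidable.

The non-gluable finite connected posets are recursively enumerable: compute a presentation of $\pi_1(J)$ and search for a nontrivial homomorphism to a finite symmetric group. The gluable ones therefore cannot also be recursively enumerable. This proves part 2.

Suppose part 3 fails for a computable $b$. By Theorem 2, every non-gluable connected $J$ with at most three levels then has $m(J)^2 \le b(|J|)$. The search above could stop at degree $b(|J|)$ and would decide gluability, contradicting part 2. $\square$

### 7.4 PROOF OF THEOREM 4

If $m(J) = 2$, Theorem 2 gives a binary counterexample. Suppose $m(J) > 2$, and take a binary diagram. By Lemma 7.2, it suffices to show that no block is twisted.

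**Step 1: Bound sets.** Let $g$ be a function of a finite ordered set of variables, each with at most two values. For a subset $S$ of the variables, let $H_g(S)$ be the quotient of $\mathrm{dom}(S)$ that identifies $a$ and $a'$ when $g(a,z) = g(a',z)$ for all $z$. Call $S$ *bound* if $|H_g(S)| \le 2$. Call a variable *essential* if $g$ depends on it. Singletons are bound, and adding or removing inessential variables does not change $|H_g(S)|$.

If bound sets $S$ and $S'$ share an essential variable, their union is bound. To see this, let $a,b,c$ denote values on $S \setminus S'$, $S \cap S'$, and $S' \setminus S$. Regard $g(a,b,c)$ as a function of the remaining variables. The shared essential variable gives $a_0,b_0,b_1$ such that $(a_0,b_0)$ and $(a_0,b_1)$ represent the two classes of $H_g(S)$. Every $g(a,b,c)$ thus equals some $g(a_0,b_i,c)$. The latter is determined by the class of $(b_i,c)$ in $H_g(S')$, so at most two functions occur.

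Consequently, the maximal bound subsets of the essential variables partition those variables. List them as $S_1,\dots,S_r$, in the order of their first elements. Changing one set at a time shows that $g$ factors through $\prod_t H_g(S_t)$.

**Step 2: The decomposition is preserved by arrows.** Fix a block $u$, and apply Step 1 to the quotient maps $g_j : F_u(j) \to \bar F_u(j)$. Let $f : j \to k$ have node map $\eta$. Then

$$g_k \circ F_u(f) = \bar F_u(f) \circ g_j .$$

Here $\bar F_u(f)$ is bijective, and $F_u(f)$ is a product of surjections over the fibers of $\eta$. Hence, for every $T \subseteq q_k^{-1}(u)$, the arrow induces a bijection

$$H_{g_j}(\eta^{-1}(T)) \longrightarrow H_{g_k}(T). \tag{7.5}$$

Take $T$ to be a singleton. Since $M_k$ is binary, each fiber is bound. A fiber contains an essential variable exactly when its image is essential. The essential variables of a fiber therefore lie in a single maximal bound set.

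Each maximal bound set at $j$ is thus the essential part of $\eta^{-1}(T)$ for a set $T$ of essential variables at $k$. By (7.5), this matches the maximal bound sets at $j$ bijectively with those at $k$. It preserves their numbering because $\eta$ is monotone.

**Step 3: The action is trivial.** By Step 2, the $t$-th quotients form a diagram $H_t$ of two-element sets and bijections. There is a natural surjection $\prod_t H_t \to \bar F_u$. As $\pi_1(J)$ has no subgroup of index two, it acts trivially on every $H_t$, and hence on $\bar F_u$.

**Step 4: The test.** Consider labelings $c$ of the arrows by $\mathbb{F}_2$ with $c(gf) = c(g) + c(f)$. They are the diagrams of bijections on a fixed two-element set. By Fact 1, condition 2 holds exactly when each has the form $c(f) = h(k) - h(j)$ for $f : j \to k$, with $h$ a labeling of the objects. Gaussian elimination compares these two vector spaces. $\square$

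### 7.5 PROOF OF THEOREM 5

Given equivalence relations $E_1,\dots,E_{n-1}$ on $\Sigma^2$, a *move* on a word in $\Sigma^n$ replaces its letters in cells $i,i+1$ by an $E_i$-equivalent pair. Let $\equiv$ be the equivalence relation generated by moves.

**Lemma 7.3.** *There are a PSPACE-complete language $\mathcal{L}$, a fixed finite alphabet $\Sigma$ with a letter $\bot$, and a polynomial-time construction of $n \ge 2$ and $E_1,\dots,E_{n-1}$ from an input $w$, with the following properties. Every word containing $\bot$ is equivalent to $\bot^n$. The relation $\equiv$ has one class if $w \in \mathcal{L}$, and two otherwise.*

*Proof.* **Step 1: A machine that always resets.** Take a deterministic machine for a PSPACE-complete language, with inputs padded to the space it uses. Writing its state on the tape gives a fixed alphabet $\Gamma$, a symbol $\mathsf{acc}$, and a local rule $\delta$. Let $\Phi$ update all cells at once by $\Phi(a)_i = \delta(a_{i-1},a_i,a_{i+1})$, with a boundary symbol $\#$ beyond the ends. Let $\mathcal{L}$ consist of the words $w \in \Gamma^n$, $n \ge 2$, for which some $\Phi^t(w)$ with $t \ge 0$ contains $\mathsf{acc}$. This language is PSPACE-complete.

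Put $\gamma = |\Gamma|$. A letter of $\Sigma \setminus \{\bot\}$ consists of a symbol in $\Gamma$, a digit in $\mathbb{Z}/\gamma$, and a marker. A marker is $\triangleright$, $\triangleleft$, or a head state. The head states are $\mathsf{F}(p,e)$ and $\mathsf{B}(e)$, with $p \in \Gamma \cup \{\#\}$ and $e \in \{0,1\}$. A *configuration* is a word whose markers read $\triangleright^{i-1} h \triangleleft^{n-i}$ for a head state $h$. Its successor is defined as follows, with the markers adjusted to the new head position.

- In state $\mathsf{F}(p,e)$ at cell $i$ with symbol $a$, write $\delta(p,a,a')$, where $a'$ is the next symbol or $\#$. Add $e$ to the digit, with carry $e'$. If $i < n$, move right in state $\mathsf{F}(a,e')$. Otherwise stay, in state $\mathsf{B}(e')$.
- In state $\mathsf{B}(e)$ at cell $i$, write the symbol $w_i$ and digit $0$ if $e = 1$. If $i > 1$, move left in the same state. Otherwise stay, in state $\mathsf{F}(\#,1)$.

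Each step reads and changes only one adjacent pair containing the head. For the two turning steps, use the pair at that end of the word.

From any configuration, the head reaches cell $1$ in state $\mathsf{F}(\#,1)$. Each later round applies $\Phi$ and increments the $n$-digit counter. On overflow, the return sweep produces the configuration $x^0$ with tape $w$, counter zero, and head $\mathsf{F}(\#,1)$ at cell $1$. Thus every forward orbit contains $x^0$.

The orbit of $x^0$ computes $\Phi^t(w)$ for all $t \le \gamma^n$, which exhausts the iterates of $w$. Let $I$ be the set of configurations whose forward orbit, including the starting point, avoids $\mathsf{acc}$. Then $I$ is empty if $w \in \mathcal{L}$, and contains $x^0$ otherwise.

**Step 2: The relations.** Call a pair in cells $i,i+1$ *bad* if any of the following holds:

- It contains $\bot$ or the symbol $\mathsf{acc}$.
- Its markers are not of the form $\triangleright\triangleright$, $\triangleright h$, $h\triangleleft$, or $\triangleleft\triangleleft$.
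- It places $\triangleleft$ in cell $1$ or $\triangleright$ in cell $n$.

The words without bad pairs are exactly the configurations without $\mathsf{acc}$. Let $E_i$ be generated by two kinds of identification. First, all bad pairs are identified. Second, a pair that is not bad, and contains a head whose next step uses cells $i,i+1$, is identified with the result of that step.

**Step 3: The classes.** A bad pair can be replaced by $\bot\bot$, after which $\bot$ spreads through the word. Every word outside $I$ either has a bad pair or reaches one by machine steps. All these words are therefore equivalent to $\bot^n$. Every word in $I$ is equivalent to $x^0$.

It remains to show that $I$ is closed under the generating identifications. Those of the first kind do not apply to $x \in I$, and a forward step stays in $I$. Suppose $y$ arises from $x$ by undoing an identification of the second kind. The replaced pair contains the head of $x$, and the new pair contains a head and is not bad. So $y$ is a configuration without $\mathsf{acc}$ whose successor is $x$. Hence $y \in I$. $\square$

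We now prove the theorem. Since $J$ is finite and has no greatest element, it has distinct maximal elements $k_1,k_2$.

**Part 1.** Let $M$ have nodes $T < X_1 < \dots < X_n$. The node $T$ is a fair coin, and $X_2,\dots,X_n$ are independent and uniform on $\Sigma$. The node $X_1$ equals $\bot$ with probability $1/2$ if $T = 0$ and $1/3$ if $T = 1$. Otherwise it is uniform on $\Sigma \setminus \{\bot\}$.

At $k_1$, merge $X_i$ and $X_{i+1}$ for each odd $i < n$, using the quotient by $E_i$. At $k_2$, do the same for even $i$. Every response depends at most on $T$, which is retained. The pushed-forward mechanisms therefore define abstractions by Lemma 7.1. Place $M$ at all other elements, with identities between them. This is a diagram because $k_1$ and $k_2$ are maximal.

The blocks are $T$ and $Y = \{X_1,\dots,X_n\}$. By connectivity, the colimits of sets identify the copies of $M$ and impose the two quotient relations. Hence

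$$C_T = \{0,1\}, \qquad C_Y = \Sigma^n/{\equiv}, \qquad \operatorname{colim} F = C_T \times C_Y .$$

The colimit exists by Theorem 1. If $w \in \mathcal{L}$, then $Y$ has one value and there is no edge. Otherwise, the second class consists of words without $\bot$. For some $c > 0$, its probability is $c/2$ under $\mathrm{do}(T=0)$ and $2c/3$ under $\mathrm{do}(T=1)$. The edge $T \to Y$ is thus present exactly when $w \notin \mathcal{L}$. Hardness follows because PSPACE is closed under complement.

**Part 2: Hardness.** Take $\Omega$ from the proof of Theorem 2. At $j$, start with independent uniform variables

$$X_1 \in \Omega(j) \times \Sigma, \qquad X_2,\dots,X_n \in \Sigma, \qquad Z \in \Omega(j).$$

Write joint states as $(\omega,x,z)$, with $x \in \Sigma^n$. Arrows act through $\Omega$ on $\omega$ and $z$. At $k_1$ and $k_2$, take quotients as in Part 1, except that the first pair at $k_1$ uses

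$$(\omega,\sigma) \sim (\omega',\sigma') \iff \sigma \mathrel{E_1} \sigma' \text{ and } \big(\omega = \omega' \text{ or } \sigma \mathrel{E_1} \bot\bot\big).$$

The blocks are $Y$ and $Z$, and $C_Z$ is a point. Let $c_j(\omega,x,z)$ denote the class of a state in $\operatorname{colim} F$.

Suppose $w \in \mathcal{L}$. For a move from $x$ to $y$, the identity $c_j(\cdot,x,\cdot) = c_j(\cdot,y,\cdot)$ holds at $k_1$ or $k_2$. At $k_1$, the class $c_j(\omega,\bot^n,z)$ is independent of $\omega$ for every $z$. Both statements spread to every $j$, because $\Omega$ consists of bijections and $J$ is connected. Since all words are equivalent, $c_j$ depends only on $z$. As $\operatorname{colim} \Omega$ is a point, so is $\operatorname{colim} F$, and the colimit exists.

Suppose $w \notin \mathcal{L}$. The condition "$x \not\equiv \bot^n$ and $\omega = z$" is invariant under the arrows and both quotient relations. Take $x \not\equiv \bot^n$ and $z \ne \omega$. The states $(\omega,x,\omega)$ and $(\omega,x,z)$ then have different classes with the same image under $\kappa$. There is no colimit.

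The stated restrictions hold with $d = |\Sigma|^2$ in Part 1 and $d = m(J)|\Sigma|^2$ in Part 2.

**Part 2: Membership.** The blocks can be computed in polynomial time. Equality in $\operatorname{colim} F$ or in $C_u$ is reachability in a graph whose vertices have polynomial length and whose adjacency is testable in polynomial time. It is decidable in polynomial space by Savitch's theorem. Enumerating all pairs in one $F(j)$ then tests the injectivity of $\kappa$. $\square$

### 7.6 PROOF OF THEOREM 6

Morphisms of $\mathbf{CM}_{\mathrm{abs}}$ are surjective on nodes and values, hence epic. Those of $\mathbf{CM}_{\mathrm{sub}}$ are injective, hence monic. Every diagram therefore factors through $J_{\mathrm{epi}}$ or $J_{\mathrm{mono}}$, respectively, with the same cones and cocones. This proves sufficiency. For necessity, replace $J$ by the relevant quotient, and assume it lacks the stated object. Let $O$ be the model with one node and one value.

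**Part 1.** Let $S(j)$ be the set of arrows with source $j$. Let $D(j)$ be a single uniform variable on $\{0,1\}^{S(j)}$, and put $(D(f)x)(h) = x(hf)$. Since $f$ is epic, $h \mapsto hf$ is injective. So $D(f)$ is surjective and preserves the uniform law. Distinct parallel arrows have distinct images under $D$, as evaluation at the identity shows. If such arrows exist, $D$ has no cone, because the legs of a cone are epic.

Otherwise, $J$ is a finite preorder without a least element, so it has two distinct minimal classes. Place a fair coin on both, with identities within each class, and place $O$ elsewhere. A cone is then a pair of morphisms to the coin. If $(p_1,p_2)$ were a limit, the cone $(\mathrm{id},\mathrm{id})$ would factor through it by an epimorphism. This forces $p_1 = p_2$, and then the cone $(\mathrm{id},\mathrm{flip})$ cannot factor.

**Part 2.** For a finite set $Y$, let $N(Y)$ be a single variable on $Y \sqcup \{*\}$ that equals $*$ almost surely. Injections of sets induce submodel morphisms. Let $T(j)$ be the set of arrows with target $j$. Postcomposition makes $T$ a diagram of injections that distinguishes parallel arrows. If distinct parallel arrows exist, $N \circ T$ has no cocone, because the legs of a cocone are monic.

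Otherwise, $J$ is a preorder with two distinct maximal classes. Place $N(\{y\})$ on both, and $N(\emptyset)$ elsewhere. One cocone identifies the two copies of $y$. Its mediating morphism is monic, so a colimit would have equal legs on these two classes. The cocone into $N(\{y,y'\})$ that keeps the copies distinct could then not factor.

**Part 3.** For nonempty $Y$, let $K(Y)$ have graph $B \leftarrow A \to C$, with every domain equal to $Y \sqcup \{*\}$. Let $A = *$ almost surely, and let $B$ and $C$ copy $A$. Injections again induce submodel morphisms, so $D = K \circ T$ is a diagram. On each component of $J$, the model $O$ can be mapped either to $B$ or to $C$, with value $*$. Each such choice is a cone. Suppose that $D$ has a limit $L$.

If $J$ is disconnected, take two of these cones that agree on one component and differ on another. A leg of $L$ at the first component is monic, so the two mediating morphisms coincide. This is a contradiction.

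If $J$ is connected, all legs of $L$ have the same node map, and its image contains $B$ and $C$. Causal sufficiency then requires an edge in $L$. By minimality, some node of $L$ has at least two values. Injectivity gives a value that is not sent to $*$ at some object, and hence at every object.

The images of this value are arrows $s_j \in T(j)$ with $f s_j = s_k$ for all $f : j \to k$. By connectivity, they have a common source $i$. Then $s_i s_i = s_i$, and $s_i$ is monic, so $s_i = \mathrm{id}_i$. Every $f : i \to k$ now satisfies $f = f s_i = s_k$. Thus $i$ is initial, contrary to the assumption. $\square$
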